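# THE GROWTH FACTOR OF AN UPDATED BASIS AND THE WORST-CASE SPEED OF THE GRGS METHOD

Claude

*Autonomous unpublished manuscript*

**Résumé.** — *La preuve de convergence de Smeers pour la méthode GRGS repose sur une reconstruction de la base. Pour m contraintes et n degrés de liberté, on montre que le pire facteur de croissance de la base obtenue est exactement le nombre de Fibonacci d'ordre m, noté Φₙ. Pour les programmes non dégénérés à dérivées lipschitziennes, avec recherche exacte, le pire nombre d'itérations est Φₙ², à des facteurs près qui sont polynomiaux en la dimension, l'inverse de la précision et une constante de conditionnement.*

**Abstract.** — *Smeers's convergence proof for the GRGS method rests on a reconstruction of the basis. For m constraints and n degrees of freedom, we show that the worst growth factor of the resulting basis is exactly the m-step Fibonacci number Φₙ. For nondegenerate programs with Lipschitz derivatives and exact searches, the worst iteration count is Φₙ², up to factors polynomial in the dimension, the inverse accuracy and a conditioning constant.*

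## 1. INTRODUCTION

Smeers [13] proved the convergence of GRGS, the version of the generalized reduced gradient method [1] that moves one nonbasic variable at a time. His main device is the *updated basis*, built by weighing the distances of the variables to their bounds against minors of the Jacobian. He shows that this construction is closed, which is a qualitative property. We ask how good the basis actually is, and what its quality implies for the speed of the method.

We measure quality by the *growth factor*, the largest entry of the simplex tableau when each variable is expressed in units of its distance to its bounds. A basis with growth factor 1 always exists. For m constraints and N = m + n variables we prove the following.

- The worst growth factor of Smeers's basis is exactly the m-step Fibonacci number $\Phi_n$. This is an ordinary Fibonacci number for m = 2, and is $2^{n-1}$ for m ≥ n (Theorem 1).
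- If the positive distances to the bounds differ by at most a factor χ, the growth factor is at most $\chi^m$. This exponential rate is attained when n = m and 1 < χ ≤ 2 (Theorem 2).
- The construction maximizes the scaled basis determinant for all distances if and only if the Jacobian is totally unimodular up to row operations and column scaling (Theorem 3).
- For nondegenerate programs with Lipschitz derivatives, GRGS with exact searches reaches a relative Kuhn-Tucker residual ε within $24\Gamma^3\Phi_n^2/\varepsilon^2$ iterations, where Γ is a conditioning constant of the constraints (Theorem 4).
- The factor $\Phi_n^2$ is necessary for all m and n, up to a polynomial in N. In particular, the method can need about $2^N$ iterations on a projection problem with small integer coefficients, far from all bounds (Theorem 5).

The later global convergence results for reduced gradient methods in [9] and [14] are qualitative. Iteration bounds are known for other coordinate methods under linear constraints [11], [15], and for other algorithms under nonlinear constraints [3]. We know of none for GRGS, and of no quantitative study of its basis construction.

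Our analysis is modelled on that of growth in Gaussian elimination, by Wilkinson [16] and, for band matrices, by Bohte [2]. The matrix of section 4 belongs to the family used by Wilkinson and by Kahan [7]. A different greedy rule for large determinants is studied in [4].

## 2. THE GRGS METHOD AND ITS UPDATED BASES

Let P be the program

$$\text{(1)}\qquad \operatorname{Max} f(X)\quad\text{s.t.}\quad g(X)=0,\quad A\le X\le B,$$

where $X\in R^N$, g has m ≥ 1 components, n = N − m ≥ 1, the bounds A < B are finite, and f and g are continuously differentiable. At a feasible point, let $a_j$ be the j-th column of $J=\partial g/\partial X$, and put

$$\text{(2)}\qquad \xi_j=\min(X_j-A_j,\;B_j-X_j),\qquad b_j=\xi_ja_j .$$

The nondegeneracy assumption of [13] can be written as follows.

**Assumption :** At every feasible point, the vectors $b_j$ span $R^m$.

For a set I of m indices, define

$$p(I)=|\det(a_i)_{i\in I}|,\qquad w(I)=|\det(b_i)_{i\in I}|=p(I)\prod_{i\in I}\xi_i .$$

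We call I a *basis* if w(I) > 0. For a set L of indices, let $D_L$ be the largest p(I) with I disjoint from L. The construction of [13, section 5], which we call *procedure U*, selects the nonbasic variables one by one.

(0) Start from $L=\{j : \xi_j=0\}$.

(i) While |L| < n, add to L an index $l\notin L$ minimizing $\xi_l/D_{L\cup\{l\}}$. Ties are broken arbitrarily.

(ii) Return the complement of L.

A zero denominator gives the value +∞. In step (i) some remaining index lies outside a set attaining $D_L$, so the minimum is finite. Hence $D_L$ stays positive and the output is a basis.

For a row vector u, put $v=\nabla f-uJ$ and

$$\text{(3)}\qquad \Delta(X,u)=\max_j\max\{v_j(B_j-X_j),\;v_j(A_j-X_j)\},\qquad r(X)=\min_u\Delta(X,u).$$

The *residual* r(X) is nonnegative and vanishes exactly at the Kuhn-Tucker points.

An iteration of GRGS, in the form proved convergent in [13], runs as follows.

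(a) Choose a basis I, and determine u by $v_i=0$ for $i\in I$.

(b) Stop if Δ(X,u) = 0. Otherwise take an index s attaining the maximum in (3), and put $h=e_s\operatorname{sign}v_s$.

(c) Maximize f over the feasible points whose nonbasic components are those of X + θh for some θ ≥ 0.

Finally, for a basis I, write $b_j=\sum_{i\in I}T_{ij}b_i$ for all j. The *growth factor* of I is

$$\text{(4)}\qquad \rho(I)=\max_{i,j}|T_{ij}|\ \ge 1 .$$

If a nonbasic variable moves by $t\xi_j$, then to first order each basic variable moves by at most $\rho(I)\,t\,\xi_i$. By Cramer's rule, $|T_{ij}|=w(I-i+j)/w(I)$ for nonbasic j. Therefore

$$\text{(5)}\qquad \rho(I)\le \frac{\max w}{w(I)},$$

and a basis maximizing w has growth factor 1.

## 3. THE GROWTH FACTOR OF AN UPDATED BASIS

In sections 3 and 4, the *data* are any matrix J and any vector ξ ≥ 0 for which the $b_j$ span $R^m$. The m-step Fibonacci numbers are defined by

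$$\text{(6)}\qquad \Phi_k=0\ \ (k<0),\qquad \Phi_0=1,\qquad \Phi_k=\Phi_{k-1}+\dots+\Phi_{k-m}\ \ (k\ge1).$$

The first lemma shows that each selection made by U is a step of elimination with partial pivoting, on a relation with at most m + 1 terms.

**Lemma 1 :** Suppose that step (i) adds l to L, and let I′ attain $D_{L\cup\{l\}}$. Then $b_l=\sum_{j\in I'}c_jb_j$ with all $|c_j|\le1$.

*Proof :* For $j\in I'$, the set I′ − j + l is disjoint from L ∪ {j}. Cramer's rule and the choice of l give

$$|c_j|=\frac{\xi_l\,p(I'-j+l)}{\xi_j\,p(I')}\le\frac{\xi_l\,D_{L\cup\{j\}}}{\xi_j\,D_{L\cup\{l\}}}\le 1 .\qquad\blacksquare$$

We now describe the extremal data. Number the variables 1 − m, …, n and fix 0 < c ≤ 1. Let $z_{1-m},\dots,z_0$ be the unit vectors of $R^m$, and put

$$\text{(7)}\qquad z_k=c\,(z_{k-1}+\dots+z_{k-m}),\qquad k=1,\dots,n .$$

By induction, the coefficient of $z_0$ in $z_k$ is at least $c^k\Phi_k$. Write $\omega(I)=|\det(z_i)_{i\in I}|$, and choose $Q>c^{-n}\max\omega$.

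**Lemma 2 :** Let $a_j=Q^jz_j$ and $\xi_j=\theta_jQ^{-j}$, where $c\le\theta_j\le1$. Then U can return the basis {1 − m, …, 0}. It must do so if all $\theta_j>c$.

*Proof :* Suppose that L = {k + 1, …, n}, with 1 ≤ k ≤ n. Step (i) maximizes $p(I)/\xi_l$ over the pairs (I, l) for which K = I ∪ {l} consists of m + 1 remaining indices. If σ(K) denotes the sum of the elements of K, then

$$\text{(T.1)}\qquad p(I)/\xi_l=\omega(I)\,Q^{\sigma(K)}/\theta_l .$$

The sum σ(K) has its largest value σ* only at K* = {k − m, …, k}. By (7) and induction on k, we have $\omega(K^*-k)=c^{k-1}$, and $\omega(K^*-l)=c^k$ for every other l in K*.

For K = K* and l = k, the value (T.1) is therefore at least $c^{k-1}Q^{\sigma^*}$. For K = K* and l ≠ k it is at most this number, and strictly less if $\theta_l>c$. For K ≠ K* it is at most

$$c^{-1}Q^{\sigma^*-1}\max\omega<c^{n-1}Q^{\sigma^*}\le c^{k-1}Q^{\sigma^*}.$$

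Thus k can be selected next, and must be if all $\theta_j>c$. ∎

**Theorem 1 :** Every basis I returned by U satisfies $\rho(I)\le\Phi_n$. For all m and n, equality holds for some data and some way of breaking ties. Values arbitrarily close to $\Phi_n$ occur without ties.

*Proof :* The indices selected in step (0) have $b_j=0$ and can be ignored. List those selected in step (i) in reverse order as $l_1,l_2,\dots$, so that $l_1$ is the last. Fix $i\in I$. We show by induction that $|T_{il_k}|\le\Phi_k$.

By Lemma 1, $|T_{il_k}|$ is at most the sum of $|T_{ij}|$ over m distinct indices j in $I\cup\{l_1,\dots,l_{k-1}\}$. On I these numbers are one 1 and m − 1 zeros, that is, $\Phi_0,\Phi_{-1},\dots,\Phi_{1-m}$. The others are bounded by $\Phi_1,\dots,\Phi_{k-1}$. Since the sequence (6) is nondecreasing, the sum is at most $\Phi_{k-1}+\dots+\Phi_{k-m}=\Phi_k$. This proves the bound.

Conversely, Lemma 2 with all $\theta_j=1$ gives $b_j=z_j$ and an output with $\rho(I)\ge c^n\Phi_n$. Take c = 1 for equality, and c close to 1 for the last assertion. ∎

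## 4. COMPARABLE DISTANCES AND UNIMODULAR MATRICES

The distances in Lemma 2 have very different sizes. One might therefore suspect that growth comes only from bad scaling. We show that this is so when m is fixed, but not in general.

For 1 < χ ≤ 2, let V be the m × m lower triangular matrix with 1 on the diagonal and 1 − χ everywhere below it. Consider 2m variables (x, y) with the Jacobian

$$\text{(8)}\qquad J=[\;\chi\,\mathrm{Id}\ \mid\ V\;].$$

**Lemma 3 :** Suppose that $0<\xi(x_1)\le\dots\le\xi(x_m)$ and that $\xi(y_j)\ge\chi\,\xi(x_m)$ for all j. Then U can return the basis formed by the y variables. It must do so if all these inequalities are strict.

*Proof :* 1) *Every minor of V of order k ≥ 1 has absolute value at most $\chi^{k-1}$.* Let its rows be $r_1<\dots<r_k$. For each i ≥ 2, replace row $r_i$ by its difference with the original row $r_{i-1}$. This difference is supported on the interval $[r_{i-1},r_i]$, and its entries have absolute value at most χ. The first row is supported on $[1,r_1]$, and its entries have absolute value at most 1.

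These intervals follow one another, so a nonzero term of the determinant must assign increasing columns to the successive rows. There is at most one such term, and the bound follows.

2) Suppose that $L=\{x_1,\dots,x_t\}$, with 0 ≤ t < m. Among the remaining columns, the first t rows are supported on $y_1,\dots,y_t$, where they form a unit triangular block. Every nonzero remaining maximal minor therefore equals, up to sign, a maximal minor of the matrix (8) with m − t rows.

By 1), such a minor has absolute value $\chi^{m-t}$ if it uses all the remaining x variables, and at most $\chi^{m-t-1}$ otherwise. Hence

$$D_{L\cup\{y_j\}}\le\chi^{m-t}\quad\text{for all } j,\qquad D_{L\cup\{x_j\}}\le\chi^{m-t-1}\quad\text{for } j>t .$$

The second bound is attained for j = t + 1, by the columns $y_1,\dots,y_{t+1},x_{t+2},\dots,x_m$. So $x_{t+1}$ minimizes the ratio in step (i). It is the only minimizer when the inequalities are strict. ∎

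**Theorem 2 :** Let χ be the ratio of the largest to the smallest positive $\xi_j$. Every basis I returned by U satisfies

$$\text{(9)}\qquad \rho(I)\le\frac{\max w}{w(I)}\le\chi^m .$$

For n = m ≥ 2 and 1 < χ ≤ 2, there are data with this ratio for which U can return a basis with $\rho(I)\ge(\chi-1)\chi^{m-2}$.

*Proof :* Let $\xi^-$ and $\xi^+$ be the smallest and largest positive distances, and let D be the value of $D_L$ after step (0). Then $\max w\le D(\xi^+)^m$.

Consider a selection in step (i). Let l be the selected index and τ the (m + 1)-th smallest distance among the indices outside L. Some remaining j with $\xi_j\le\tau$ lies outside a set attaining $D_L$, so that $D_{L\cup\{j\}}=D_L$. The choice of l then gives $D_L/D_{L\cup\{l\}}\le\tau/\xi_l$. The final value of $D_L$ is p(I), and so

$$\text{(T.1)}\qquad \log\frac{\max w}{w(I)}\le\sum_{\text{selections}}\log\frac{\tau}{\xi_l}+\sum_{i\in I}\log\frac{\xi^+}{\xi_i}\le\int_{\xi^-}^{\xi^+}\nu(\lambda)\,\frac{d\lambda}{\lambda}.$$

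Here ν(λ) counts the selections with $\xi_l<\lambda\le\tau$, together with the indices $i\in I$ with $\xi_i<\lambda$.

If no selection is counted, then ν(λ) ≤ m. Otherwise, just before the first counted selection, at most m remaining indices have distance below λ. Every counted index is one of these, so again ν(λ) ≤ m. With (5), this proves (9).

For the last assertion, use Lemma 3 with $\xi(x_j)=1$ and $\xi(y_j)=\chi$. The nonbasic part of T is then $V^{-1}$. The solution of $Vy=e_1$ satisfies $y_1+\dots+y_i=\chi^{i-1}$, whence

$$\text{(10)}\qquad (V^{-1})_{m1}=(\chi-1)\chi^{m-2}.\qquad\blacksquare$$

We next determine the matrices for which U loses nothing. The sufficiency below is an instance of the greedy principle for valuated matroids, due to Dress and Wenzel [6] (see also [10]). We include its short proof.

For the necessity we use three classical facts, which can be found in [12].

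- A matroid with no $U_{2,4}$ minor is binary (Tutte).
- A binary matroid representable over the reals has a totally unimodular representation (Tutte).
- Two full-row-rank real representations of a binary matroid differ by row operations and column scalings (Brylawski and Lucas).

**Theorem 3 :** Let J have rank m. The following are equivalent.

(a) For every ξ > 0, every basis returned by U maximizes w.

(b) J can be made totally unimodular by invertible row operations and nonzero column scalings.

*Proof :* Assume (b). Where it is nonzero, p(I) is a constant times a product of factors attached to the elements of I. Let I and I′ be bases and let $l\in I\setminus I'$. By symmetric basis exchange, there is $j\in I'\setminus I$ with

$$\text{(T.1)}\qquad p(I)\,p(I')=p(I-l+j)\,p(I'-j+l).$$

We show that some maximizer I of w stays disjoint from L throughout the procedure. Suppose that U selects $l\in I$. Let I′ attain $D_{L\cup\{l\}}$ and take j as in (T.1). Since $p(I'-j+l)\le D_{L\cup\{j\}}$,

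$$\frac{w(I-l+j)}{w(I)}\ge\frac{\xi_j\,D_{L\cup\{l\}}}{\xi_l\,D_{L\cup\{j\}}}\ge1 .$$

So I − l + j is a maximizer disjoint from L ∪ {l}. This proves (a).

Now assume that (b) fails. By the facts just recalled, the column matroid has a $U_{2,4}$ minor. Thus there are a set C of m − 2 indices and four further indices, say 1, 2, 3, 4, such that all six numbers $p_{ij}=p(C\cup\{i,j\})$ are positive. Define $w_{ij}$ in the same way. By the three-term Plücker relation, we can number the four indices so that

$$p_{12}p_{34}=p_{13}p_{24}+p_{14}p_{23}.$$

The same identity then holds for the $w_{ij}$. Choose $\xi_1/\xi_2$ and $\xi_3/\xi_4$ so that $w_{13}=w_{24}$ and $w_{14}=w_{23}$. Then multiply $\xi_1$ and $\xi_2$ by a common factor so that $w_{12}=w_{34}$. By the identity, these two values exceed the other four.

Take the distances very large on C and very small outside C ∪ {1, 2, 3, 4}. The only maximizers of w are then C ∪ {1, 2} and C ∪ {3, 4}. This remains true on a relatively open part of a hyperplane

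$$\text{(T.2)}\qquad \log\xi_1+\log\xi_2-\log\xi_3-\log\xi_4=\text{constant}.$$

On the other hand, the comparisons made by U change only across finitely many hyperplanes of the form $\log\xi_i-\log\xi_j=\text{constant}$. Choose a point of that open part lying on none of them. Near this point the output of U is constant, while the unique maximizer of w differs on the two sides of (T.2). Hence (a) fails. ∎

In particular, U is exact for a single constraint and for network constraints.

## 5. THE NUMBER OF ITERATIONS

Introduce the normalized variables $Y_j=(X_j-A_j)/(B_j-A_j)$, which range over the unit box. This change leaves the vectors $b_j$, the growth factors, the residual and steps (b) and (c) unchanged. Procedure U is always applied in the original variables. Otherwise, the constants below and the proof of Theorem 4 are expressed in the normalized ones.

Let ‖·‖ be the maximum norm. At a feasible point Y, define a norm on $R^m$ by

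$$\|z\|_Y=\min\Big\{\sum_j|c_j| : z=\sum_jc_jb_j\Big\}.$$

We use two constants. The first, G > 0, is such that for all Y and Y + d in the box,

$$\text{(11)}\qquad \sum_j\Big|\frac{\partial f}{\partial Y_j}\Big|\le G,\qquad |f(Y+d)-f(Y)-\nabla f(Y)d|\le\tfrac12G\|d\|^2 .$$

The second, Γ ≥ 1, is such that for every feasible Y with $f(Y)\ge f(Y^0)$, every j and every Y + d in the box,

$$\text{(12)}\qquad \|a_j\|_Y\le\Gamma,\qquad \|g(Y+d)-J(Y)d\|_Y\le\tfrac12\Gamma\|d\|^2 .$$

Both constants exist when the derivatives of f and g are Lipschitz on the box. Indeed, by nondegeneracy and compactness, the norms $\|\cdot\|_Y$ are uniformly equivalent to a fixed norm. Neither constant refers to a choice of basis.

**Theorem 4 :** Assume (11) and (12), and let 0 < ε ≤ 1 and ρ ≥ 1. In any run of GRGS, the number of iterations at which both ρ(I) ≤ ρ and r ≥ εG is at most

$$\text{(13)}\qquad 24\,\Gamma^3\rho^2/\varepsilon^2 .$$

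In particular, if all bases come from U, at most $24\,\Gamma^3\Phi_n^2/\varepsilon^2$ iterations have r ≥ εG.

*Proof :* Consider such an iteration at Y. Let u, v and h be as in steps (a) and (b), and put Δ = Δ(Y,u) ≥ εG. Then $\Delta=\kappa|v_s|$, where κ ≤ 1 is the distance from $Y_s$ to its bound in the direction h.

Let Ω be the matrix with columns $b_i$, $i\in I$. By (3), $\xi_j|v_j|\le\Delta$ for every j, so $|ub_j|\le G+\Delta$. With (4), this gives for all $z\in R^m$

$$\text{(T.1)}\qquad \|\Omega^{-1}z\|\le\rho\|z\|_Y,\qquad |uz|\le(G+\Delta)\|z\|_Y .$$

The second bound does not involve ρ. This is what keeps the exponent in (13) equal to 2 for curved constraints. Put

$$t=\frac{\Delta}{4\rho^2\Gamma^3(2G+\Delta)},\qquad \alpha=2\rho\Gamma t .$$

Then t ≤ α ≤ 1 and ρΓα ≤ 1. For $\zeta\in R^I$ with ‖ζ‖ ≤ α, let

$$d=t\kappa h+\sum_{i\in I}\zeta_i\xi_ie_i,\qquad E(\zeta)=g(Y+d)-Jd .$$

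The point Y + d lies in the box, and ‖d‖ ≤ α. It is feasible exactly when

$$\text{(T.2)}\qquad \zeta=-\Omega^{-1}\big(t\kappa Jh+E(\zeta)\big).$$

By (12) and (T.1), the right side has norm at most $\rho\Gamma t+\rho\Gamma\alpha^2/2\le\alpha$. Brouwer's theorem therefore gives a solution of (T.2). The corresponding point Y + d is a candidate in step (c).

At this point $Jd=-E(\zeta)$ and $vd=t\Delta$. Using (11), (12) and (T.1), we obtain

$$f(Y+d)-f(Y)\ge t\Delta-uE(\zeta)-\tfrac12G\alpha^2\ge t\Delta-\tfrac12\Gamma(2G+\Delta)\alpha^2=\frac{\Delta^2}{8\rho^2\Gamma^3(2G+\Delta)} .$$

The last expression increases with Δ, so the iteration gains at least $\varepsilon^2G/(24\rho^2\Gamma^3)$. No iteration decreases f, and by (11) the total gain is at most G. This proves (13). The last assertion follows from Theorem 1. ∎

For the lower bounds we use *projection programs*. Their constraints are linear and of full rank, and their objective is $f=-\frac12|Y-Y^*|^2$, where |·| is the Euclidean norm and Y* is feasible. Condition (11) holds with G = N.

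For a given matrix and box, degenerate points exist only if the right-hand side lies in one of finitely many proper affine subspaces. Hence the program is nondegenerate for almost every choice of Y*.

**Lemma 4 :** In a projection program, start from $Y^0=Y^*+\delta q$, where δ > 0, Jq = 0 and $|q_l|=1$. Suppose that the ball $|Y-Y^*|\le\delta|q|$ lies inside the box, and that the same basis I, with $l\notin I$, is used at all its feasible points. Let d solve Jd = 0 with $d_l=1$ and all other nonbasic components zero. Then

$$|Y^k-Y^*|\ge\delta/2\qquad\text{for all } k\le\frac{|d|^2}{4|q|^2}.$$

This holds whichever improving variable is selected in step (b).

*Proof :* Since f does not decrease, the iterates stay in the ball. Each search then projects Y* orthogonally on a line through the current point. By Pythagoras's theorem, the squared lengths of the steps sum to at most $\delta^2|q|^2$.

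The component $Y_l$ changes only when s = l, and then by the length of the step divided by |d|. By the Cauchy-Schwarz inequality, its total change in k steps is at most $\sqrt k\,\delta|q|/|d|\le\delta/2$. Initially it differs from $Y^*_l$ by δ. ∎

**Theorem 5 :** Let GRGS take its bases from U, with any way of breaking ties.

(a) For all m, n ≥ 1, there are a nondegenerate projection program and a starting point, with Γ = 4 and G = N, for which more than

$$\frac{\Phi_n^2}{16(m+1)}$$

iterations have r ≥ εG, where $\varepsilon=1/(64N^3)$.

(b) For all N = 2m ≥ 4, there are a nondegenerate projection program on the unit box, with matrix entries in {−1, 0, 1, 2}, and a starting point with the following properties. All iterates stay at distance more than 1/10 from every bound, and

$$|X^k-X^*|\ge\tfrac18|X^0-X^*|\qquad\text{for all } k\le 2^N/208 .$$

*Proof :* (a) Use the columns of Lemma 2 with c = 1 − 1/(2n), so that $c^n\ge1/2$. Take the bounds $0\le X_j\le2Q^{-j}$. In normalized variables the constraints read $\sum_jz_j(Y_j-Y_j^*)=0$. In the original variables the distances are $\theta_jQ^{-j}$, with $\theta_j=1-2|Y_j-\frac12|$.

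Choose Y* within 1/(16n) of the centre of the box, so that the program is nondegenerate. Let $q_n=1$, let $q_j=-c$ for n − m ≤ j < n, and let the other components be zero. By (7), q is a feasible direction, and $|q|^2\le m+1$. Choose δ so that δ|q| = 1/(8n).

On the ball of Lemma 4 we have $|Y_j-\frac12|<1/(4n)$, hence $\theta_j>c$. By Lemma 2 the basis is always {1 − m, …, 0}. The normalized distances are at least 1/4, so (12) holds with Γ = 4.

For l = n we have $|d|\ge c^n\Phi_n\ge\Phi_n/2$. Lemma 4 gives $|Y^k-Y^*|\ge\delta/2$ for $0\le k\le\Phi_n^2/(16(m+1))$.

It remains to bound the residual. For every u and every feasible Y we have $v(Y^*-Y)=|Y^*-Y|^2$, so $|v|\ge|Y^*-Y|$. For the same values of k,

$$r(Y^k)\ge\frac{|Y^k-Y^*|}{4\sqrt N}\ge\frac1{64\,n\sqrt{(m+1)N}}\ge\frac1{64N^2}=\varepsilon G .$$

(b) Use the matrix (8) with χ = 2 on the unit box, so that Y = X. Let $\bar X$ be the point with $x_j=(m+j)/(10m)$ and $y_j=1/2$. Choose X* within 1/(160m) of $\bar X$, so that the program is nondegenerate.

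Let q have x-part $-e_1+2e_2$ and y-part $2e_1-2e_2$. Since $V(e_1-e_2)=e_1-2e_2$, we have Jq = 0. Also $|q|^2=13$. Choose δ so that δ|q| = 1/(80m).

The ball of Lemma 4 lies within 1/(40m) of $\bar X$. On it all distances exceed 1/10, and the inequalities of Lemma 3 are strict. So the basis is always y.

Take $l=x_1$. Then $d=(e_1,-2V^{-1}e_1)$, and (10) gives $|d|\ge2^{m-1}$. For $k\le4^{m-1}/52=2^N/208$, Lemma 4 yields

$$|X^k-X^*|\ge\frac\delta2=\frac{|X^0-X^*|}{2\sqrt{13}}\ge\frac18|X^0-X^*| .\qquad\blacksquare$$

## 6. CONCLUDING REMARKS

Theorems 4 and 5 identify the exponential part of the worst-case iteration count as $\Phi_n^2$. It grows like $2.618^n$ for two constraints and like $4^n$ for m ≥ n. We do not claim that the powers of Γ and ε in (13) are the best possible.

In Theorem 5(b) the delay is caused by the updating itself. The x variables form a basis with growth factor at most 5/2 throughout the ball, and (12) holds with Γ = 10. If that basis were simply kept, Theorem 4 would give a bound polynomial in N and 1/ε.

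Calling U only every M iterations, as proposed in [13], does not help. The lower bounds are unchanged if the run starts with such a call and the basis is kept between calls.

Procedure U is also hard to carry out. When all distances are equal, (9) shows that it finds a largest maximal minor of J, which is an NP-hard problem (see [5]).

Both defects can be removed within the framework of [13]. Let $S_X$ be the set of all bases with ρ(I) ≤ 2.

1) *This mapping is closed.* Suppose that $I\in S_{X^k}$ and $X^k\to X$. A subsequence of the tableaux converges, so at X we have $b_j=\sum_{i\in I}T_{ij}b_i$ with $|T_{ij}|\le2$. Since the $b_j$ span $R^m$, the set I is a basis at X and belongs to $S_X$.

2) *An element is easy to find.* One uses the exchange method of Knuth [8]: while some $|T_{ij}|>2$, exchange i and j. Each exchange more than doubles w, so the time is polynomial for rational data.

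These bases are therefore updated in Smeers's sense. With them, under (11) and (12), at most $96\,\Gamma^3/\varepsilon^2$ iterations of GRGS have r ≥ εG.
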